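# On the Critical Population Size of Real-Coded Genetic Algorithms in Linear Fitness Landscapes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Beyer and Deb postulated that the expected population variance of a self-adaptive algorithm should grow exponentially in both flat and linear fitness landscapes. In the flat case they found that about $\eta^2/2$ individuals suffice for simulated binary crossover (SBX) with index $\eta$, and $3/d^2$ for fuzzy recombination (FR) with width $d$. We prove that the linear case requires exponentially many. The setting is a generational genetic algorithm in one variable, without mutation, as $\eta\to\infty$ or $d\to0$. With binary tournament selection, the logarithm of the critical population size is asymptotic to $0.80\ldots\eta$ for SBX and to $1.7\ldots/d$ for FR, the constants being given by an explicit integral. Below the critical exponent, every initial population converges to a point after an expected travel of at most a constant times its initial spread. The bound is sharp. We determine the first-order growth rate of the expected variance on both sides of the threshold, from every initial population with two distinct selectable values (for SBX, for exponents below $3\eta$). As a consequence, operators with identical variance dynamics in flat landscapes can behave in opposite ways on a slope.

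**Keywords**

Self-adaptation, Population size, Population variance, Premature convergence, Simulated binary crossover, Fuzzy recombination, Large deviations

## I. Introduction

Real-coded genetic algorithms (GAs) carry no step size. Operators such as SBX [1] and FR [2] displace a child in proportion to the distance between its parents, so the population supplies its own scale. Beyer and Deb [3] proposed to judge this kind of self-adaptation by the expected population variance. Their Propositions 2 and 3 postulate that it should increase exponentially in flat and in linear landscapes. They solved the flat case exactly and obtained, for the population size $\mu$, the conditions

$$\text{SBX: }\ \mu>\tfrac12(\eta+3)(\eta-1),\qquad \text{FR: }\ \mu>3/d^2. \tag{1}$$

They related (1) to a critical population size reported in [2], and suggested matching different operators by their variance growth in flat landscapes. In the linear case they treated only an evolution strategy (ES).

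Linear landscapes have since been studied in detail for ESs, with mutative self-adaptation [4], cumulative step-size adaptation [5], and more general update rules [6]. Grahl, Minner, and Rothlauf [7] showed that the continuous univariate marginal distribution algorithm travels only a bounded distance on a slope. These algorithms sample from a distribution described by a few parameters. In a GA, the whole shape of the population matters.

The closest mathematical work concerns branching random walks with selection, whose speed was studied by Brunet and Derrida [8] and by Bérard and Gouéré [9]. Lengler and Ravi [10] analyze a related $(\mu+1)$-ES. In these models the step distribution is fixed. To our knowledge, no earlier result determines the population size at which SBX or FR satisfies the postulate for linear landscapes.

In this paper, we determine that size on the logarithmic scale, for narrow crossover distributions. The mechanism is as follows. The leading individuals mate mostly with the bulk of the population, so in each generation they advance by an amount of order $d$ times their lead. The bulk reaches their position after order $\ln\mu$ generations. The lead can therefore sustain itself only if $d\ln\mu$ exceeds a constant.

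Several ingredients are borrowed. The balance between leading edge and bulk is familiar from population genetics [11]. Our constants $\theta_*$ and $v$ are those of the branching random walk, and bounding its front by exponential moments is standard (see [9]). Following logarithms of population counts along controlled paths is the geometric optics approach to fronts [12]. What is new here is the feedback from the lead to the step size, and the threshold it produces.

Section II states the results. Sections III and IV pass from finite runs to a deterministic limit, and Sections V and VI bound its growth from above and below. Section VII treats SBX and FR and compares the two landscapes.

## II. The Algorithm and Its Behavior in Linear Fitness Landscapes

### A. Reproduction and crossover

We maximize $f(x)=x$ on the real line. The same process describes the fitness values of any linear function of several variables, provided that one spread factor $\beta$ is used for all coordinates of a mating.

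Let $\mu$ be even and let $x_1^{(g)}\ge\dots\ge x_\mu^{(g)}$ be generation $g$. We write $\langle\cdot\rangle_g$ for population averages, $\mathrm E_g$ for expectation given the run up to generation $g$, and

$$N_g(x):=\#\{i:x_i^{(g)}\ge x\},\qquad \Delta_g:=x_1^{(g)}-x_\mu^{(g)}.$$

The expected population variance $\sigma_g^2$ of [3] lies between $\mathrm E\Delta_g^2/(2\mu)$ and $\mathrm E\Delta_g^2$.

Parents are drawn independently. A parent is among the $k$ best individuals with probability $G(k/\mu)$, where $G:[0,1]\to[0,1]$ is a fixed concave function with

$$G(0)=0,\qquad G'(0)=s\in(1,\infty),\qquad 1-G(1-u)\le C_Gu^2. \tag{2}$$

Examples are tournaments of size $s$, with $G(u)=1-(1-u)^s$, and truncation, with $G(u)=\min(su,1)$. By concavity, no individual is drawn with probability above $s/\mu$, and $G(u)-u\ge k_G\min(u,1-u)$ for some $k_G>0$.

Each of the $\mu/2$ pairs of parents $X,X'$ produces the children

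$$X+\xi(X-X'),\qquad X'+\xi(X'-X), \tag{3}$$

with an independent copy of a random variable $\xi\ge-1/2$. The children form the next generation. This is Eq. (11) of [3] with $\xi=(\beta-1)/2$.

The law of $\xi$ depends on a width $d\to0$. We make three assumptions, which are verified for FR and SBX in Section VII.

**(A1)** $\xi/d$ converges in distribution to a nonconstant $\zeta$ with $\mathrm E\zeta=0$. For $\kappa(\theta):=\ln s+\ln\mathrm Ee^{\theta\zeta}$ there is $\theta_*>0$ with

$$v:=\kappa'(\theta_*)=\kappa(\theta_*)/\theta_*. \tag{4}$$

**(A2)** $\mathrm E(1+2|\xi|)^{\check\theta/d}$ stays bounded for some rational $\check\theta>0$.

**(A3)** There are $\hat\theta>\theta_*$, $\hat c\in(0,\infty]$, and cutoffs $B_d\ge0$ such that $\mathrm P(\xi>B_d)\le e^{-\hat c/d}$ and $\mathrm E[(1+\xi)^{\hat\theta/d};\,\xi\le B_d]$ stays bounded.

By Fatou's lemma, $\kappa$ is finite on $[-2\check\theta,\hat\theta]$. It is strictly convex, and $\kappa(\theta)\ge v\theta$.

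### B. The growth rate

For $\gamma<v$ define

$$H(\gamma):=\int_0^{\theta_*}\frac{\kappa(\theta)-\theta\kappa'(\theta)}{\kappa(\theta)-\gamma\theta}\,\mathrm d\theta,\qquad c_*:=H(0). \tag{5}$$

The function $H$ is continuous and strictly increasing, and it tends to $0$ as $\gamma\to-\infty$. It tends to infinity as $\gamma\uparrow v$, because at $\gamma=v$ the numerator has a simple zero at $\theta_*$ and the denominator a double zero. Let $\Gamma$ be its inverse. Then $\Gamma(c)$ has the sign of $c-c_*$.

**Theorem 1:** Assume (2) and (A1)–(A3). Let $0<c<\hat c$ and $\gamma>\Gamma(c)$. There is $K$ such that for all sufficiently small $d$, all even $\mu\le e^{c/d}$, and every initial population,

$$\mathrm E\Delta_g^2\le Ke^{2\gamma dg}\Delta_0^2\qquad\text{for all }g\ge0. \tag{6}$$

If moreover $c<c_*$, the population converges almost surely to a single finite point, and $\mathrm E\sup_{g,i}|x_i^{(g)}-x_1^{(0)}|\le K\Delta_0$.

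For $0<\delta\le1/3$, call a population *$\delta$-graded* if

$$x_{\lceil\mu^\delta\rceil}-x_{\lceil\mu^{1-\delta}\rceil}\ge\delta\,(x_1-x_\mu)>0. \tag{7}$$

A standard normal sample is $\frac1{10}$-graded with probability tending to one, since its individual of rank $\mu^\alpha$ is asymptotic to $\sqrt{2(1-\alpha)\ln\mu}$. A large uniform sample is typically not graded.

**Theorem 2:** Assume (2) and (A1)–(A3). Let $\mu=\mu(d)$ satisfy $d\ln\mu\to c\in(0,\hat c)$, let $\gamma<\Gamma(c)$, and fix $\delta$. There is $K$ such that for all sufficiently small $d$ and every $\delta$-graded initial population,

$$\mathrm E\Delta_g^2\ge K^{-1}e^{2\gamma dg}\Delta_0^2\qquad\text{for all }g\ge0. \tag{8}$$

Moreover, with probability at least $1-e^{-1/\sqrt d}$, both $\Delta_g$ and the advance $x_{\mu/2}^{(g)}-x_{\mu/2}^{(0)}$ of the median are at least $K^{-1}e^{\gamma dg}\Delta_0$ for all $K/d\le g\le e^{1/\sqrt d}$.

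**Corollary 3:** Assume (2), (A1)–(A3), and $d\ln\mu\to c\in(0,\hat c)$. Suppose that two distinct values of the initial population have positive selection probability. Then, as $d\to0$, both the lower and the upper limit of $g^{-1}\ln\sigma_g^2$ for $g\to\infty$ equal

$$2d\,\bigl(\Gamma(c)+o(1)\bigr). \tag{9}$$

Thus, for small $d$, Proposition 3 of [3] fails when $c<c_*$ and holds when $c_*<c<\hat c$.

## III. Analysis of a Finite Run

The algorithm commutes with increasing affine maps, so we take $x_\mu^{(0)}=0$ and $x_1^{(0)}=1$. We fix $c\in(0,\hat c)$ and a horizon $T$. We consider small $d$, sizes $\mu\le e^{(c+o(1))/d}$, and generations $g\le T/d$. Constants $K$ may change from line to line. They never depend on $d$, $\mu$, or the population, and we write $K_T$ when they depend on $T$.

### A. A rough bound

A child (3) lies within $(1+2|\xi|)\max(|X-b|,|X'-b|)$ of any point $b$. By (A2), there is a rational number $e^{K_0}>1$ such that

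$$\mathrm E_g\langle|x-b|^p\rangle_{g+1}\le e^{K_0}\langle|x-b|^p\rangle_g\qquad(0<p\le\check\theta/d). \tag{10}$$

Take $p=\check\theta/d$ and $b=0$, sum over individuals and generations, and apply Jensen's inequality. This gives

$$\mathrm E\max_{g\le T/d}\max_i|x_i^{(g)}|^4\le K_T. \tag{11}$$

### B. Small populations

**Lemma 1:** $\mathrm E\Delta_{\lfloor T/d\rfloor}^2\to0$, uniformly over $\mu\le d^{-9/10}$ and the initial population.

*Proof:* Crossover preserves the sum of the two parents. Hence

$$\mathrm E_g\langle x\rangle_{g+1}-\langle x\rangle_g=\int\bigl[G(N_g(x)/\mu)-N_g(x)/\mu\bigr]\mathrm dx\ge k_G\Delta_g/\mu .$$

Summing over $g$ and using (11), we find a $g<T/d$ with $\mathrm E\Delta_g\le K_T\mu d$. Restarting (11) at this generation gives $\mathrm E\Delta_{\lfloor T/d\rfloor}\le K_T\mu d\to0$. The fourth moment is bounded, so the second tends to zero too. ∎

### C. Regular runs

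From now on let $\mu>d^{-9/10}$ and $\ell:=\lceil d^{-5/6}\rceil$, so that $d^{-4/5}\ll\ell\ll\mu$. We replace $\xi$ by $0$ whenever $\xi>B_d$. This alters the run with probability at most $\mu(T/d)e^{-\hat c/d}$ and preserves (A1) and (A2). Now $\mathrm E(1+\xi)^{\hat\theta/d}$ is bounded, and uniform integrability gives $s\,\mathrm E(1+\xi)^{\theta/d}\to e^{\kappa(\theta)}$ for $0\le\theta<\hat\theta$. The conditional expectations below refer to this modified variable.

Fix an enumeration of $\mathbb Q_*:=\mathbb Q\cup\{\theta_*\}$. A run is *regular* if it is not altered by the cutoff and has the following three properties up to generation $T/d$.

**(R1)** For all $g$ and $x$, $\ N_{g+1}(x)\ge(1-d^{1/10})\,\mathrm E_gN_{g+1}(x)-d^{-4/5}$.

**(R2)** Let $\theta,\rho,a>0$, $\lambda\ge0$, and $b$ be among the first $\lfloor1/d\rfloor$ elements of $\mathbb Q_*$. Put $p=\theta/d$ and $z=(x-b)/\rho$, with positive and negative parts $z_\pm\geq0$. Let $V_g$ be one of $\langle|z|^p\rangle_g$, $\langle z_+^p\rangle_g$, $\langle(1+z_-)^p\rangle_g$. Whenever $\mathrm E_jV_{j+1}\le aV_j+\lambda^p$ for all $h\le j<g$, we have

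$$V_g\le e^{4/\sqrt d}\Bigl(a^{g-h}V_h+\lambda^p\sum_{0\le j<g-h}a^j\Bigr).$$

By (10), property (R2) implies

$$\max_i|x_i^{(g)}|\le Ke^{Kdg}\le Ke^{KT}=:\Omega. \tag{12}$$

**(R3)** For each $x\in d\mathbb Z$ with $|x|\le\Omega+1$, at most $d^{-3/4}$ generations $g$ satisfy both $x_1^{(g)}\ge x$ and $\max_{h\le g}x_\ell^{(h)}<x-\sqrt d$.

**Lemma 2:** For small $d$, a run is regular with probability at least $1-e^{-3/\sqrt d}$.

*Proof:* Given the past, $N_{g+1}(x)$ is a sum of independent variables in $\{0,1,2\}$. If its mean is at least $k$, Chernoff's bound gives probability at most $e^{-\epsilon^2k/4}$ to values below $(1-\epsilon)k$.

For each integer $k\in[d^{-4/5}-1,\mu]$, apply this with $\epsilon=d^{1/10}$ at the largest $x$ with $\mathrm E_gN_{g+1}(x)\ge k$, if there is one. By monotonicity in $x$, these bounds imply (R1). The total failure probability is at most $e^{-d^{-3/5}/5}$.

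Each instance of (R2) fails with probability at most $e^{-4/\sqrt d}$. To see this, apply Markov's inequality, conditionally on generation $h$, to $V_g$ times the indicator of the hypothesis. The number of instances is polynomial in $1/d$.

For (R3), note that $\xi/d$ is tight. Thus, for each $\epsilon>0$ there is $K_T$ such that, while the population lies in $[-\Omega,\Omega]$,

$$\mathrm E_gN_{g+1}(x-K_Td)\ge(1-\epsilon)\,\mu\,G(N_g(x)/\mu). \tag{13}$$

Fix $s_1\in(1,s)$. If $N_g(x)\ge k$ for a real $k\in[1,\ell]$, then (13) and Chernoff's bound give $N_{g+1}(x-K_Td)\ge s_1k$ with probability at least $1-e^{-k/K}$. The product $p_0=\prod_{j\ge0}(1-e^{-s_1^j/K})$ is positive.

Consequently, whenever $x_1^{(g)}\ge x$, there is probability at least $p_0$ that within $J=O(\ln(1/d))$ generations either $x_\ell\ge x-\sqrt d$ or the population leaves $[-\Omega,\Omega]$. If (R2) holds and (R3) fails at $x$, at least $d^{-3/4}/J-1$ successive trials of this kind have failed. A union bound over $x$ finishes the proof. ∎

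## IV. Analysis of the Limit of Narrow Crossover

Take any sequence of regular runs with $d\to0$ and $d\ln\mu\to c_0\in[0,c]$. The arguments in this section are deterministic, and we pass to subsequences freely. We write $g\sim t$ for a sequence of generations with $dg\to t$.

### A. Bulk and leading edge

By (13) and (R1),

$$x_k^{(g+1)}\ge x_k^{(g)}-K_Td\qquad(\ell\le k\le\mu/2). \tag{14}$$

By Helly's selection theorem, we may assume that the limits

$$m(t):=\lim x_{\mu/2}^{(\lfloor t/d\rfloor)},\qquad M(t):=\lim x_\ell^{(\lfloor t/d\rfloor)}$$

exist for all $t$ and have bounded variation. We call $D:=M-m\ge0$ the *lead*.

Since $G(u)>u$ on $(0,1)$, a bounded number of applications of (13) and (R1) raises any fixed positive fraction of individuals above $x$ to any fixed fraction below one, at a loss of $O(d)$ in position. Hence, for $g\sim t\in(0,T)$,

$$N_g(x)/\mu\to1\ \text{ if }x<m(t-),\qquad N_g(x)/\mu\to0\ \text{ if }x>m(t+). \tag{15}$$

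In particular, at continuity points of $m$, a selected parent converges in probability to $m(t)$.

### B. Propagation of a group of individuals

A group ahead of the bulk can trade speed against growth in number. The following lemma quantifies this.

**Lemma 3:** Let $0\le t<t'<T$. Let $\theta(\cdot)$ be a continuous function on $[t,t']$ which either takes values in $[0,\theta_*]$ or is a constant in $(\theta_*,\hat\theta)$. Let $y,\nu$ solve

$$\dot y=\kappa'(\theta)(y-m),\qquad \dot\nu=\kappa(\theta)-\theta\kappa'(\theta), \tag{16}$$

with $\nu(t)\ge0$, and with $\nu(t')>0$ in the second case. Suppose that along a subsequence, for some $g\sim t$, we have $N_g(y(t))\ge\ell$ and $\liminf d\ln N_g(y(t))\ge\nu(t)$.

Then along this subsequence, for all $g'\sim t'$ and $x<y(t')$, eventually $N_{g'}(x)\ge\ell$, and $\liminf d\ln N_{g'}(x)\ge\min(\nu(t'),c_0)$. In particular $M(t')\ge y(t')$. If $\nu(t')\ge c_0$, then $m(t'+)\ge y(t')$.

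*Proof:* In the first case we may multiply $\theta$ by a factor slightly below one. This changes $y$ arbitrarily little, increases $\nu$, and makes $\dot\nu$ strictly positive.

Fix a small $\epsilon>0$. We use the lower bound in Cramér's theorem [13]: for independent copies $\zeta_j$ of $\zeta$ and all large $k$,

$$\mathrm P\bigl(|\zeta_1+\dots+\zeta_k-k\kappa'(\theta)|<\epsilon k\bigr)\ge s^{-k}e^{k(\kappa(\theta)-\theta\kappa'(\theta)-\epsilon)}. \tag{17}$$

By a finite covering, one $k$ with $e^{k\epsilon}\ge4$ serves the whole range of $\theta(\cdot)$. Choose $\epsilon'\in(0,s^{-k}/2)$ so that $G(u)\ge se^{-\epsilon/2}u$ for $u\le s^k\epsilon'$.

Let $Y_0=x$ and $Y_{j+1}=Y_j+\xi_j(Y_j-X_j')$. Here all $\xi_j,X_j'$ are independent, and $X_j'$ has the parent distribution of generation $g+j$ of the given run. We have

$$\mathrm E_gN_{g+1}(x')=\mu\,\mathrm E\,G\Bigl(\mu^{-1}N_g\Bigl(\frac{x'+\xi X'}{1+\xi}\Bigr)\Bigr).$$

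With (R1), induction over $k$ generations gives, for $\ell\le N\le\min(N_g(x),\epsilon'\mu)$ and all $x'$,

$$N_{g+k}(x')\ge(se^{-\epsilon})^kN\,\mathrm P(Y_k\ge x')-O(d^{-4/5}).$$

Let $g\sim r$, where $r$ is a continuity point of $m$. By (15), $(Y_k-x)/d-(x-m(r))\sum_j\xi_j/d\to0$ in probability, uniformly for bounded $x$. So (A1) and (17) give, for small $d$ and all such $x$ and $N$,

$$N_{g+k}\Bigl(x+kd\bigl[\kappa'(\theta)(x-m)-\epsilon(1+|x-m|)\bigr]\Bigr)\ge Ne^{k(\dot\nu-3\epsilon)}, \tag{18}$$

where $\theta,m,\dot\nu$ are evaluated at $dg$.

Divide the generations into blocks of length $k$. Almost every time is a continuity point of $m$, so by bounded convergence (18) fails in only $o(1/d)$ blocks. In those blocks, and in the last incomplete one, use (14), which keeps $N$ and loses $O(d)$ in position. In the others use (18), capping $N$ at $\epsilon'\mu$.

For small $\epsilon$ the count stays at least $\ell$. In the first case it never decreases, and in the second $\nu$ is bounded away from zero. The positions form an Euler scheme for (16) with final error $O(\epsilon)+o(1)$. Letting $\epsilon\to0$ proves the bounds on $N_{g'}$.

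If $\nu(t')>c_0$, the cap is reached, and (15) gives $m(t'+)\ge y(t')$. If $\nu(t')=c_0$, continue with $\theta=0$ for an arbitrarily short time. ∎

By continuity in the initial value, the conclusions also hold for $y(t)=M(t)$, $\nu(t)=0$, and for $y(t)=m(t)$, $\nu(t)=c_0$. Taking $\theta=0$ and using (14), we see that $M$ and $m$ are nondecreasing and that

$$m(t')\ge M(t)\qquad\text{if }t'-t>c/\ln s. \tag{19}$$

The lemma also gives $\limsup\max_{g\le t/d}x_\ell^{(g)}\le M(t+)$. By (R3), for $x>M(t+)$ only $o(1/d)$ generations $g\le t/d$ have $x_1^{(g)}\ge x$. Thus $x_1^{(\lfloor t/d\rfloor)}\to M(t)$ in measure. Along a subsequence, this convergence holds on a set $\mathcal T\subset(0,T)$ of full measure consisting of continuity points of $m$ and $M$. We shall remove further null sets from $\mathcal T$.

### C. Growth of the high moments

For $t\in\mathcal T$ and $x<M(t)$ define

$$n(t,x):=\limsup d\ln N_{\lfloor t/d\rfloor}(x),\qquad R_\theta(t,b):=\sup_{x<M(t)}(x-b)_+\,e^{n(t,x)/\theta}. \tag{20}$$

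Then $0\le n\le c_0$, and $n(t,x)=c_0$ for $x<m(t)$. Cutting $[-\Omega,\Omega]$ into finitely many short intervals shows that $R_\theta(t,b)$ is the upper limit of $(\sum_i(x_i-b)_+^{\theta/d})^{d/\theta}$ in generation $\lfloor t/d\rfloor$.

**Lemma 4:** After removing countably many times from $\mathcal T$, the following holds for $t\in\mathcal T$, $b\le m(t)$, $0<\theta\le\theta_*$, and $g\sim t'\in(t,T)$:

$$\limsup\Bigl(\sum_i(x_i^{(g)}-b)_+^{\theta/d}\Bigr)^{d/\theta}\le e^{(t'-t)\kappa(\theta)/\theta}R_\theta(t,b), \tag{21}$$

$$\limsup\Delta_g\le2e^{v(t'-t)}R_{\theta_*}(t,b). \tag{22}$$

*Proof:* The left side of (21) is nonincreasing in $b$ and $\theta$, and both right sides are continuous. So it suffices to treat $\theta,b\in\mathbb Q_*$ with $b<m(t)$. Fix such a pair and put

$$p=\theta/d,\qquad r_g=\langle(x-b)_+^p\rangle_g^{1/p},\qquad r(t)=\lim_{\tau\downarrow0}\limsup_{d\to0}\max_{|dg-t|\le\tau}r_g .$$

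The function $r$ is upper semicontinuous.

Take any $t$ with $m(t-)>b$ and a rational $\rho>r(t)$. Set

$$z=\frac{x-b}\rho,\quad W=1+z_-,\quad Q=\max(1,z),\quad U_g=\langle W^p\rangle_g,\quad V_g=\langle z_+^p\rangle_g .$$

On a small window $|dg-t|\le\tau$ we eventually have $V_g\le1$. By (15), the fraction of individuals below $b$ is at most some $\iota=o(1)$ throughout this window. Below, $z$ denotes a parent, $z'$ its mate, and $z''=z+\xi(z-z')$ the child, with corresponding notation for $W$ and $Q$. Note that $\mathrm E_gz_+^p\le sV_g$ and $\mathrm E_gQ^p\le1+s$.

*Lower tail.* By (2), for $w\ge1$ the probability that a parent has $W>w$ is at most $C_G\iota$ times the corresponding population fraction. Hence $\mathrm E_gW^p\le1+C_G\iota U_g$. For $\xi\ge0$,

$$1-z''=(1+\xi)(1-z)+\xi(z'-1),\qquad\text{so}\qquad W''\le(1+\xi)WQ'.$$

For $\xi<0$ we have $W''\le\max(W,W')$. Therefore $\mathrm E_gU_{g+1}\le K(1+\iota U_g)$. At the start of the window, $U_g\le e^{O(1/d)}$ by (12). Apply (R2) with $a$ arbitrarily small and $\lambda>1$ arbitrarily close to one. This gives $U_g\le e^{o(1/d)}$ uniformly on $|dg-t|\le\tau/2$.

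*Upper tail.* Choose $\delta_0>0$ with $(1+2\delta_0)\theta_*\le\hat\theta$. On the inner window, split $\mathrm E_g(z'')_+^p$ into four parts.

1. If $0\le z'<(1+\sqrt d)z$, then $z''=z(1+\alpha\xi)$ with $-\sqrt d\le\alpha\le1$. The mean of $(1+\alpha\xi)_+^p$ is convex in $\alpha$. At $\alpha=1$ it tends to $e^{\kappa(\theta)}/s\ge1$. At $\alpha=-\sqrt d$ it is at most $\mathrm E(1+2|\xi|)^{p\sqrt d}$, which tends to one by (A2) and Jensen's inequality. This part is at most $(e^{\kappa(\theta)}+o(1))V_g$.

2. If $z'\ge0$ and $z'\ge(1+\sqrt d)z$, then $z''\le(z+z')/2\le(1-\sqrt d/4)z'$. This part is $o(1)V_g$.

3. If $-\delta_0\le z'<0$, then $z''\le\max(z,\frac12)(1+\xi_+)^{1+2\delta_0}$. The condition has probability $o(1)$ and is independent of $z$ and $\xi$. This part is $o(1)(V_g+2^{-p})$.

4. If $z'<-\delta_0$, then $z''\le(1+\xi_+)QW'$. By (2) and Markov's inequality, $W'^p>w$ has probability at most $C_G(U_g/w)^2$. Integrating, this part is at most $KU_g^2(1+\delta_0)^{-p}$.

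Hence $\mathrm E_gV_{g+1}\le(e^{\kappa(\theta)}+o(1))V_g+\lambda^p$ for a rational $\lambda<1$ that depends only on $\delta_0$. By (R2), for $t_1<t_2$ near $t$,

$$r(t_2)\le e^{(t_2-t_1)\kappa(\theta)/\theta}\max\bigl(\limsup r_{\lfloor t_1/d\rfloor},\ \lambda\rho\bigr). \tag{23}$$

*Conclusion.* If $r(t)>0$, choose $\rho$ with $\lambda\rho<r(t)$. Taking $t_2=t$ in (23) shows that $F(t):=e^{-t\kappa(\theta)/\theta}r(t)$ satisfies $F(t_1)\ge F(t)$ for all $t_1$ slightly below $t$. This is trivial if $r(t)=0$. An upper semicontinuous function with this property is nonincreasing, so $F$ is nonincreasing on the interval $\{t:m(t-)>b\}$.

Remove its discontinuities from $\mathcal T$. At the remaining times, taking $t_1=t$ and $t_2\downarrow t$ in (23) gives $r(t)=\limsup r_{\lfloor t/d\rfloor}=e^{-c_0/\theta}R_\theta(t,b)$. This proves (21).

Finally, on the inner window around $t'$, we have $x_1-b\le\rho\mu^{1/p}$ and $b-x_\mu\le\rho(\mu U_g)^{1/p}$. Taking $\theta=\theta_*$ and $\rho\downarrow r(t')$ gives (22). ∎

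### D. The speed of the leading edge

From now on, the times at which we evaluate $D$, $R$, or $n$ belong to $\mathcal T$. Write $R=R_{\theta_*}$ and define

$$\chi(t):=\ln\frac{R(t,m(t))}{D(t)}\in[0,c/\theta_*],$$

with $\chi=0$ when $D=0$. For $\tau=t'-t>0$, inequality (21) gives

$$D(t')\le M(t')-m(t)\le e^{v\tau+c/\theta_*}D(t). \tag{24}$$

So a lead that vanishes stays zero, and if $D(t')>0$, then $D$ is bounded away from zero before $t'$.

Suppose $D(t')>0$. By (20), $R(t',b)/(M(t')-b)$ is nonincreasing in $b<M(t')$. With (21) this yields

$$e^{\chi(t')}\bigl(M(t')-m(t)\bigr)\le R(t',m(t))\le e^{v\tau+\chi(t)}D(t). \tag{25}$$

Lemma 3 with $\theta=\theta_*$ gives a bound in the other direction:

$$M(t')-m(t)\ge e^{v\tau}D(t)-(e^{v\tau}-1)\bigl(m(t')-m(t)\bigr). \tag{26}$$

Apply (25) and (26) on the cells of a partition whose mesh tends to zero. The last terms of (26) then sum to $o(1)$. Comparing logarithms shows that *$\chi$ is nonincreasing*. Summing the resulting bounds on the increments of $M$ shows that $A(t):=M(t)-v\int_0^tD$ satisfies

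$$0\le A(t')-A(t)\le e^{c/\theta_*}\bigl(\chi(t)-\chi(t')\bigr)\sup_{[t,t']\cap\mathcal T}D. \tag{27}$$

Thus the edge moves at speed at least $vD$, and any excess is paid for by a decrease of the bounded function $\chi$.

Let $y$ solve (16), and put $u=\kappa'(\theta)$ and $w(r)=\exp\int_r^{t'}u$. Differentiating $w(M-y)$ gives

$$M(t')-y(t')=w(t)\bigl(M(t)-y(t)\bigr)+\int_t^{t'}w\,(v-u)D\,\mathrm dr+\int_t^{t'}w\,\mathrm dA. \tag{28}$$

## V. Upper Bound on the Population Variance

### A. The trajectory from edge to bulk

For $\gamma<v$, let $\vartheta(\tau)$ solve

$$\dot\vartheta=-P,\qquad P:=\kappa(\vartheta)-\gamma\vartheta>0,\qquad\vartheta(0)=\theta_*. \tag{29}$$

It reaches zero at a finite time $L$. Put $u=\kappa'(\vartheta)\in[0,v]$, $\omega=v-\gamma$, and $w(\tau)=\exp\int_\tau^Lu$. Then $P(0)=\omega\theta_*$ and $\dot P=-(u-\gamma)P$, and we have

$$\int_0^L\bigl(\kappa(\vartheta)-\vartheta u\bigr)\mathrm d\tau=H(\gamma),\qquad\int_0^Lw\,(v-u)\,e^{\gamma(\tau-L)}\mathrm d\tau=1. \tag{30}$$

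The first identity is a change of variable in (5). For the second, note that $q(\tau)=e^{\gamma\tau}(1-\omega\vartheta/P)$ satisfies $\dot q=uq+(v-u)e^{\gamma\tau}$, with $q(0)=0$ and $q(L)=e^{\gamma L}$.

### B. A delay inequality for the lead

**Lemma 5:** For $\gamma>\Gamma(c)$, we have $D(t)\le Ke^{\gamma t}$ for almost all $t$, with $K$ independent of $T$ and of the sequence of runs.

*Proof:* Use the trajectory (29) with parameter $\Gamma(c)$. Remove a null set so that $\mathcal T$ contains $t-L$ whenever it contains a time $t>L$.

Start Lemma 3 at time $t-L$ with $y=M(t-L)$ and $\nu=0$. By (30), $\nu(t)=c\ge c_0$, so $m(t)\ge y(t)$. Now (27) and (28) give, with $\phi(t):=\sup_{r\le t}e^{-\gamma r}D(r)$,

$$e^{-\gamma t}D(t)\le\bigl[q_0+K(\chi(t-L)-\chi(t))\bigr]\phi(t),\qquad q_0:=\int_0^Lw(v-u)e^{\gamma(\tau-L)}\mathrm d\tau .$$

Here $q_0<1$, by (30) and $\gamma>\Gamma(c)$.

Consequently, for $j\ge1$, $\phi$ is constant on $[jL,(j+1)L]$ unless $\chi$ falls by more than $(1-q_0)/(2K)$ on $[(j-1)L,(j+1)L]$. The number of exceptional $j$ is bounded, since $\chi$ is monotone and lies in $[0,c/\theta_*]$. By (24), each exception multiplies $\phi$ by at most a constant. Finally, $\phi(L)\le K$ by (12). ∎

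### C. Proof of Theorem 1

Work with horizon $T+1$ and put $g_T=\lfloor T/d\rfloor$. Choose $\gamma'\in(\Gamma(c),\gamma)$. By Lemma 5 and (22), every sequence of regular runs has a subsequence with $\limsup\Delta_{g_T}\le Ke^{\gamma'T}$.

Fix $T$ so that this bound is below $\frac12e^{\gamma T}$. Then, for small $d$, *every* regular run has $\Delta_{g_T}\le\frac12e^{\gamma T}$, since a sequence of exceptions would contradict the bound. Irregular runs contribute $o(1)$ to $\mathrm E\Delta_{g_T}^2$, by Lemma 2 and (11). Lemma 1 covers the small populations. Hence

$$\mathrm E\Delta_{g_T}^2\le e^{2\gamma dg_T}\Delta_0^2$$

for all even $\mu\le e^{c/d}$ and all initial populations. The Markov property, with (11) between multiples of $g_T$, gives (6).

If $c<c_*$, take $\gamma<0$. By (11) and (6), the largest distance of any individual in generations $jg_T,\dots,(j+1)g_T$ from $x_1^{(jg_T)}$ has expectation at most $K_Te^{\gamma djg_T}\Delta_0$. These bounds are summable, uniformly in small $d$. This proves both remaining assertions. ∎

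## VI. Lower Bound on the Population Variance

In this section $c_0=c$ and the initial populations are $\delta$-graded. Constants may depend on $\delta$. In Lemmas 6–9 they depend neither on $T$ nor on the sequence of runs.

### A. The initial transient

**Lemma 6:** We have $D(t)\ge\delta/4$ for all small $t$, and $D(t')\ge K^{-1}e^{-K(t'-t)}D(t)$ for $t<t'$.

*Proof:* We may assume $x^{(0)}_{\lceil\mu^{1-\delta}\rceil}\to a$. Then $M(0)\ge a+\delta$ by (7). Choose a rational $\theta\le\check\theta$ with $e^{-c\delta/\theta}<\delta/2$. For $p=\theta/d$ and small $d$,

$$\langle|x|^p\rangle_0\le(a+o(1))^p+\mu^{-\delta}\le(a+\delta/2)^p .$$

By (10) and (R2),

$$n(t,a+3\delta/4)\le c+K_0t-\theta\ln(1+\delta/4).$$

For small $t$, the right side is below $c$ by a fixed amount. So $m(t)\le a+3\delta/4$, and $\delta/4\le D(t)\le K$.

Splitting the supremum in (20) at $a+3\delta/4$ gives $\chi(t)\le c/\theta_*-\delta_1$ for a constant $\delta_1>0$. By monotonicity this persists at later times. Now (20) and (21) give

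$$e^{c/\theta_*}\bigl(m(t')-m(t)\bigr)\le R(t',m(t))\le e^{v(t'-t)+c/\theta_*-\delta_1}D(t).$$

Therefore $D(t')\ge M(t)-m(t')\ge(1-e^{-\delta_1/2})D(t)$ whenever $v(t'-t)\le\delta_1/2$. Iteration proves the lemma. ∎

**Lemma 7:** For each $\epsilon>0$ there is a constant $t_\epsilon$ such that $\chi(t)\le\epsilon$ for $t\ge t_\epsilon$.

*Proof:* It suffices to show that $\chi$ falls by a fixed positive amount on every interval of length $c/\ln s+3$ on which $\chi\ge\epsilon$. On such an interval, $D$ is within a constant factor of its supremum $\bar D$, by Lemma 6 and (24).

Choose $t_1<t_2$ in the interval with $t_2-t_1>c/\ln s$ and with $t_2+1$ still inside it. Choose $\theta\in(\theta_*,\hat\theta)$ with $\theta\kappa'(\theta)-\kappa(\theta)<\epsilon\theta_*/2$, and put $u=\kappa'(\theta)>v$. Let $\epsilon_1>0$ be small compared with $u-v$.

*Case 1: there are $t\in[t_1,t_2]$ and $x\in(M(t)-\epsilon_1D(t),M(t))$ with $n(t,x)\ge\epsilon\theta_*/2$.* Apply Lemma 3 from $x$, with the constant $\theta$, up to a time $t'\in[t+\frac12,t+1]$. The left side of (28) is then nonnegative, so

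$$0\le e^u\epsilon_1\bar D-(u-v)\bar D/K+e^u\bigl(A(t')-A(t)\bigr).$$

For small $\epsilon_1$, inequality (27) gives the required fall of $\chi$.

*Case 2: there are no such $t$ and $x$.* For $t'\in[t_1,t_2]$, the points $x>M(t')-\epsilon_1D(t')$ contribute at most $e^{\epsilon/2}D(t')$ to the supremum defining $R(t',m(t'))$. As $\chi\ge\epsilon$, they can be omitted. With $h=m(t')-m(t)$ for $t<t'$, it follows that

$$R(t',m(t))\ge e^{\chi(t')}\Bigl(D(t')+\frac h{1-\epsilon_1}\Bigr).$$

By (24), this improves the left side of (25) by a factor of at least $1+\epsilon_1h/(K\bar D)$. Combine it with (26) on a fine partition of $[t_1,t_2]$. We obtain

$$\chi(t_1)-\chi(t_2)\ge\frac{\epsilon_1\bigl(m(t_2)-m(t_1)\bigr)}{K\bar D}.$$

By (19), $m(t_2)-m(t_1)\ge D(t_1)\ge\bar D/K$, which again gives the required fall. ∎

### B. A bound on the advance of the bulk

**Lemma 8:** Let $\gamma<\Gamma(c)$, with $L$ and $\omega$ as in Section V-A. For $t<t'$,

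$$\int_t^{t'}e^{-v(r-t)}\,\mathrm dm(r)\le R(t,m(t))\bigl(1-e^{-\omega(t'-t+L)}\bigr). \tag{31}$$

*Proof:* Shift time and rescale space so that $t=0$ and $R(0,m(0))=1$. Fix a finite partition of $[0,t']$ by points of $\mathcal T$. For $m(0)\le b\le m(t')$, let $t(b)$ be the first partition point at which $m\ge b$, and put

$$S(b):=1-\int_{m(0)}^be^{-vt(b')}\mathrm db'.$$

By (20), $R(r,b')\le(R(r,b)-(b'-b))_+$ for $b'\ge b$. With (21), induction over the partition gives

$$R(t(b),b)\le e^{vt(b)}S(b)_+. \tag{32}$$

Take a large integer $J$, and set $h=L/J$, $\theta_j=\vartheta(jh)$, and $\alpha_j=\theta_j-\theta_{j+1}$. For $k=0,1,\dots$ define $b_k$ by $S(b_k)=e^{-\omega kh}$, as long as a solution exists, and put $t_k=t(b_k)$. Then

$$b_{k+1}-b_k\ge e^{vt_k-\omega kh}(1-e^{-\omega h}). \tag{33}$$

Fix $k$ such that $b_{k+J}$ exists, and define

$$\Phi_j:=\theta_j\ln\frac{R_{\theta_j}(t_{k+j},b_{k+j})}{\theta_j}\quad(0\le j<J),\qquad\Phi_J:=c .$$

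We claim that

$$\Phi_{j+1}\le\Phi_j+\kappa(\theta_j)(t_{k+j+1}-t_{k+j})-\alpha_j\ln\frac{b_{k+j+1}-b_{k+j}}{\alpha_j}. \tag{34}$$

First advance the time by (21), keeping $b_{k+j}$ and $\theta_j$ fixed. For $j<J-1$, next insert into (20) the inequality

$$\theta_j\ln\frac{x-b}{\theta_j}\ge\theta_{j+1}\ln\frac{x-b'}{\theta_{j+1}}+\alpha_j\ln\frac{b'-b}{\alpha_j}\qquad(b<b'<x),$$

which expresses the concavity of the logarithm. For $j=J-1$, instead let $x\uparrow b_{k+J}$ in (20) and use $n(t_{k+J},x)=c$. This proves (34).

By (32), $\Phi_0\le\theta_*(vt_k-\omega kh-\ln\theta_*)$. Add the inequalities (34), insert (33), and sum by parts. The result is

$$c\le\sum_{j<J}a_j(t_{k+j+1}-t_{k+j})+Z, \tag{35}$$

where

$$a_j=\kappa(\theta_j)-v\theta_{j+1}>0,\qquad Z=-\theta_*\ln\theta_*-\sum_{j<J}\alpha_j\ln\frac{e^{-\omega jh}(1-e^{-\omega h})}{\alpha_j}.$$

Put $\psi(\tau)=\ln(\omega e^{-\omega\tau}/P)$, so that $\psi(0)=-\ln\theta_*$ and $\dot\psi=u-v$. As $J\to\infty$,

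$$h\sum_ja_j+Z\ \longrightarrow\ \int_0^L\bigl(\kappa(\vartheta)-v\vartheta\bigr)\mathrm d\tau-\theta_*\ln\theta_*+\int_0^L\dot\vartheta\,\psi\,\mathrm d\tau=H(\gamma)<c .$$

The equality follows by integration by parts and (30). Fix $J$, independently of the partition, so that $h\sum_ja_j+Z<c$. Then (35) gives

$$\sum_ja_j(t_{k+j+1}-t_{k+j})\ge h\sum_ja_j .$$

If $b_i$ exists and $i\ge J$, summing over $k=0,\dots,i-J$ yields $t_i\ge(i-J+1)h$. Since $t_i\le t'$, the point $b_i$ does not exist for $i=\lfloor t'/h\rfloor+J$. Hence $S(m(t'))\ge e^{-\omega(t'+L)}$. Refining the partition gives (31). ∎

**Lemma 9:** For $\gamma<\Gamma(c)$, we have $D(t)\ge K^{-1}e^{\gamma t}$.

*Proof:* By (27), $\mathrm d(e^{-vr}D)\ge-e^{-vr}\mathrm dm$. Apply Lemma 8 with a parameter $\gamma'\in(\gamma,\Gamma(c))$. For $\tau=t'-t$ this gives

$$D(t')\ge e^{v\tau}D(t)\bigl[1-e^{\chi(t)}(1-e^{-\omega(\tau+L)})\bigr].$$

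At $\chi(t)=0$ the right side equals $e^{-\omega L}e^{\gamma'\tau}D(t)$. Choose $\tau_1$ with $e^{-\omega L}e^{(\gamma'-\gamma)\tau_1}\ge2$. By Lemma 7, we then have $D(t')\ge e^{\gamma\tau}D(t)$ whenever $\tau\in[\tau_1,\tau_1+1]$ and $t$ exceeds a constant. Iterate, using Lemma 6 for the first and last stretches of bounded length. ∎

### C. Proofs of Theorem 2 and Corollary 3

Work with horizon $T+1$ and $g_T=\lfloor T/d\rfloor$. We first show that the population is graded again in generation $g_T$.

Put $\tau_0=\min(c/(8v\theta_*),\,c/\ln s)$ and take $t\in[T-\tau_0,T-\tau_0/2]$. For large $T$, Lemma 7 gives $\chi(t)\le c/(8\theta_*)$. Write $B=e^{c/(4\theta_*)}$. By (21) and (22) with $b=m(t)$, generation $g_T$ satisfies

$$x_{\lceil\sqrt\mu\rceil}\le m(t)+D(t)/B+o(1),\qquad\Delta_{g_T}\le2BD(t)+o(1).$$

By Lemma 3 with $\theta=0$, it also satisfies $x_{\lceil\mu^\delta\rceil}\ge M(t)-o(1)$, provided that $\delta c<\frac12\tau_0\ln s$. It is therefore $\delta$-graded if, in addition, $\delta<(1-1/B)/(2B)$. We may assume both restrictions from the outset, since decreasing $\delta$ weakens (7).

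Also $\Delta_{g_T}\ge(1-1/B)D(t)-o(1)$. By Lemma 9 with a slightly larger exponent, we can fix $T>c/\ln s$ so large that this exceeds $3e^{\gamma T}$. Arguing by subsequences as in Section V-C, we conclude that for small $d$ every regular run from a $\delta$-graded population has the following properties.

1. Generation $g_T$ is $\delta$-graded, and $\Delta_{g_T}\ge2e^{\gamma T}\Delta_0$.

2. $K_T^{-1}\Delta_0\le\Delta_g\le K_T\Delta_0$ for $g\le g_T$. The upper bound is (12). For the lower bound, pass to a subsequence on which $x_\mu^{(g)}$ and $\Delta_g$ converge. Then (10) and (R2), with rational centers approaching $\lim x_\mu^{(g)}$, give $\limsup\Delta_{g_T}\le K_T\lim\Delta_g$.

3. The median advances by at least $\delta\Delta_0/2$ by generation $g_T$, by (7) and (19). Meanwhile it never falls more than $o(1)\Delta_0$ below its initial value, by (14) and the monotonicity of $m$.

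Apply this to successive blocks of $g_T$ generations. By Lemma 2, the first $j$ blocks are all regular with probability at least $(1-e^{-3/\sqrt d})^j$. The factor $2$ in property 1 absorbs this loss, which proves (8).

With probability at least $1-e^{-1/\sqrt d}$, all blocks up to generation $e^{1/\sqrt d}$ are regular. Properties 1 and 2 then give the bound on $\Delta_g$. For $jg_T\le g\le(j+1)g_T$ with $j\ge1$, properties 2 and 3 show that the median has advanced by at least $(\delta/2-o(1))\Delta_{(j-1)g_T}$. This proves Theorem 2. ∎

For Corollary 3, let $a<b$ be two selectable values. With positive probability, $\lceil\sqrt\mu/2\rceil$ pairs of parents equal $(b,b)$ and all others equal $(a,a)$. The next generation is then $\frac13$-graded. The probability of this event does not affect the rate as $g\to\infty$. So (8) and (6), the latter applied with a slightly larger $c$, give (9). ∎

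## VII. Flat versus Linear Landscapes for Typical Crossover Operators

### A. FR-$d$

Here $\xi=d\zeta$, where $\zeta$ has the triangular density on $[-1,1]$. Thus

$$\kappa(\theta)=\ln s+2\ln\frac{\sinh(\theta/2)}{\theta/2}.$$

The function $\theta\kappa'-\kappa$ increases from $-\ln s$ to infinity, so $\theta_*$ exists. Assumptions (A1)–(A3) hold for every $s>1$, with $B_d=d$ and $\hat c=\infty$.

### B. SBX-$\eta$

Put $d=1/(2(\eta+1))$. The spread factor of SBX is $\beta=e^{2d\zeta}$, where $\zeta$ has density $\frac12e^{-|\zeta|}$. We take $s=2$, which covers binary tournaments and truncation to the better half. Then

$$\kappa(\theta)=\ln2-\ln(1-\theta^2),$$

and (A1) holds with $\theta_*<5/8$. Since $1+2|\xi|\le e^{2d|\zeta|}$, (A2) holds with $\check\theta=1/4$.

For (A3), take $\hat\theta=5/8$ and cut off at $\beta=e^3$, which gives $\hat c=3/2$. The inequality $\frac54\ln\frac{1+e^y}2\le0.99\,y$ holds at $y=0$ and $y=3$, and by convexity in between. Hence $(1+\xi)^{\hat\theta/d}\le\max(1,e^{0.99\zeta})$ below the cutoff, and this bound is integrable.

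### C. Comparison

Table I gives the constants for $s=2$. The decimals are numerical evaluations of (4) and (5).

**TABLE I.** Critical population sizes in flat landscapes [3] and, with binary tournament selection, in linear landscapes.

| Operator | $\theta_*$ | $v$ | $c_*$ | Flat landscape | Linear landscape |
|---|---|---|---|---|---|
| FR-$d$ | 3.234 | 0.464 | 1.729 | $3/d^2$ | $e^{(c_*+o(1))/d}$ |
| SBX-$\eta$ | 0.604 | 1.899 | 0.402 | $(\eta+3)(\eta-1)/2$ | $e^{(2c_*+o(1))\eta}$ |

By Eqs. (48) and (59) of [3], SBX-$\eta$ and FR-$d$ have exactly the same expected variance dynamics in a flat landscape when $d^2=6/((\eta+3)(\eta-1))$. With this matching, the logarithm of the critical size in a linear landscape is asymptotically about $0.706\,\eta$ for FR, but about $0.805\,\eta$ for SBX.

Now take $\eta$ large, $\mu=2\lfloor e^{3\eta/4}\rfloor$, binary tournaments, and a normal initial sample. By Theorem 2, the GA with FR climbs exponentially fast, with probability tending to one, for a superpolynomial number of generations. By Theorem 1, the GA with SBX converges prematurely with probability one. The two algorithms share their selection operator, population size, initialization, and variance dynamics in flat landscapes.

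## VIII. Conclusions

The quadratic population sizes (1) do not carry over from flat to linear landscapes. For narrow crossover without mutation, the variance postulate requires $\ln\mu\ge(c_*-o(1))/d$, and the constant $c_*$ cannot be improved. Equation (9) is the asymptotic counterpart, under selection, of the variance dynamics in [3]. The flat case depends only on the second moment of the spread factor. The linear case depends on the moment generating function of $\zeta$ over the whole interval $[0,\theta_*]$, which is why operators with matched variances can behave in opposite ways.

The results are asymptotic, and the compactness argument does not say how small $d$ must be. The high-probability part of Theorem 2 needs a graded start, so for a uniform start we have proved divergence only for the expected variance. Corrections for finite $d$, and independent spread factors in several coordinates that all affect fitness, remain to be analyzed.
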